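# A Three-Eighths Law for Estimating Reproducibility from Two Replicates with Contaminated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reproducible Sign Rate (RSR) is the expected proportion of discoveries whose signs recur in a replicate experiment. Its existing confidence intervals allow arbitrary dependence among the $b$ genes in each of $m$ independent subexperiments, and they do not shrink as $b$ grows. We determine how short an interval can be when the genes are in fact nearly independent, while remaining valid under arbitrary dependence among them. Length is measured over subexperiments within a fixed positive $\chi^2$ divergence of a model with arbitrary effects and known, independent noise: Gaussian, with a fixed positive fraction of Cauchy outliers. For a fixed rejection threshold, large $b$, and coverage averaged over two identically distributed replicates, the optimal length is $m^{-1/2}b^{-3/8}+m^{-1}$, up to powers of $\log b$. The lower bound comes from a two-state batch effect that leaves the joint law of the replicates exactly unchanged. The exponent $3/8$ becomes $1/4$ if coverage must hold conditionally on the training replicate, and $1/2$ if a third replicate is available.

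## 1 Introduction

Cell-perturbation experiments measure thousands of genes but are seldom performed more than two or three times. Loper et al. [2022] showed that their reproducibility can still be quantified. A training replicate proposes discoveries and their signs, and the RSR is the expected proportion of those signs that a validation replicate confirms. With $m$ independent subexperiments of comparable size, Hoeffding's inequality gives a confidence interval of length of order $m^{-1/2}$. Loper and Regier [2024] later obtained the tightest Chernoff–Cramér bound, which still treats each subexperiment as one bounded random variable.

Loper et al. [2022] found their intervals conservative in simulations. They noted that known independence among their $b=12{,}207$ genes would reduce the standard deviation by a factor of $\sqrt b\approx100$, and they suggested that the RSR may be easier to estimate than their theory shows. An experimenter does not know that genes are independent, however. An interval that exploits independence must first use the replicates to rule out batch effects.

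We determine how much of the factor $\sqrt b$ survives this requirement (Section 2). We demand coverage under every law for the subexperiments. We measure length near a working model whose noise is known: Gaussian, with some Cauchy outliers. When $b$ is large and $m\ge b$, the best possible improvement is, up to logarithms, $b^{1/4}$ under the conditional guarantee of Loper et al. It is $b^{3/8}$ if coverage is averaged over two identically distributed replicates, and $b^{1/2}$ with three replicates.

The exponent $3/8$ is the main contribution. We construct a batch effect of that size that no analysis of two replicates can detect (Section 3). We then show that seven checks per subexperiment rule out anything larger (Section 4).

Requiring coverage on a large model and short length on a small one follows Low [1997] and Cai and Low [2004]. It has long been known that unequal means can be mistaken for variance. Yap [2026] characterizes the conservative quadratic variance estimators in that situation, and Kojevnikov and Song [2023] prove related impossibility results for large clusters. Vandermeulen and Scott [2019] study when a mixture is identifiable from small groups of observations. To our knowledge, this literature gives no lower bound on the length of an interval for the RSR.

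Two of our tools are borrowed. The first is deconvolution, with its frequency cutoffs and oscillating priors [Carroll and Hall, 1988, Fan, 1991]. Faridani [2024] uses deconvolution to estimate counterfactual power at polynomial rates, and Vu and Faridani [2026] estimate replication probabilities nonparametrically. Our exponent $1/4$ rests on a calculation of this familiar kind. The second is the use of inner products between samples to measure covariance among genes [Efron, 2009, Chen and Qin, 2010].

## 2 Honest intervals for the RSR

Subexperiment $i\in\{1,\dots,m\}$ yields training z-scores $U_i\in\mathbb R^b$ and validation z-scores $V_i\in\mathbb R^b$. These $2m$ vectors are independent. The law $P_i$ of $V_i$ is an arbitrary probability measure on $\mathbb R^b$. A third replicate, when available, supplies a further independent draw $V_i'\sim P_i$.

Fix a rejection threshold $\tau\ge0$ and set $\operatorname{sign}(0)=1$. Let $a(z)=\mathbf 1\{|z|\ge\tau\}$ and $k(z,z')=a(z)\mathbf 1\{\operatorname{sign}z=\operatorname{sign}z'\}$. Define

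$$A(u)=\frac1b\sum_{g=1}^b a(u_g),\qquad X(u,v)=\frac1b\sum_{g=1}^b k(u_g,v_g),\qquad \mu_i=\int X(U_i,v)\,P_i(dv).$$

**Definition 1** (Loper et al., 2022). The *Reproducible Sign Proportion* and the *Reproducible Sign Rate* are

$$\mathrm{RSP}=\frac{\sum_iX(U_i,V_i)}{\sum_iA(U_i)},\qquad \mathrm{RSR}=\frac{\sum_i\mu_i}{\sum_iA(U_i)}.$$

Both equal one if the denominator vanishes.

**Definition 2.** Fix $\delta\in(0,1/4]$. An interval $I$ computed from the data is *conditionally honest* if $\mathbb P(\mathrm{RSR}\in I)\ge1-\delta$ for all $P_1,\dots,P_m$ and all fixed values of $U_1,\dots,U_m$. It is *honest* if this holds for all $P_1,\dots,P_m$ when each $U_i$ is also drawn from $P_i$.

Conditional honesty is the guarantee of Loper et al., and it implies honesty. Their validity assumption places no restriction on $P_i$, since every law is valid for the parameters $\mathbb P(V_{ig}\ge0)-1/2$.

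We next describe the experiments on which intervals should be short. Fix a known $\eta\in[0,1/2]$. Let $W=Z+O$, where $Z$ is standard normal and, independently, $O$ is standard Cauchy with probability $\eta$ and zero otherwise. The characteristic function $\varphi$ of $W$ satisfies

$$\tfrac12e^{-s^2/2}\le\varphi(s)\le e^{-s^2/2}.\tag{1}$$

Let $p_\theta$ be the density of $\theta+W$. For $\boldsymbol\theta\in\mathbb R^b$, let $P_{\boldsymbol\theta}=\bigotimes_g p_{\theta_g}$. Like Loper et al., we measure weak dependence by a $\chi^2$ divergence.

**Definition 3.** Fix $D>0$. A law $P$ is *quiet* if $\int(dP/dP_{\boldsymbol\theta}-1)^2\,dP_{\boldsymbol\theta}\le D$ for some $\boldsymbol\theta\in\mathbb R^b$. The *length* of an interval procedure is the supremum of $\mathbb E|I|$ over quiet $P_1,\dots,P_m$, with every replicate of subexperiment $i$ drawn from $P_i$.

Let $L_2^{\rm cond}$ be the infimum of the lengths of conditionally honest two-replicate intervals. Let $L_2$ and $L_3$ be the infima for honest intervals based on two and three replicates. Thus $L_2^{\rm cond}\ge L_2\ge L_3$.

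Throughout, $\ell=\log b$. The positive constants $c,C,b_0$ depend only on $\delta,\tau,\eta,D$, and we always assume $b\ge b_0$. We write $x\approx y$ if $\ell^{-C}y\le x\le\ell^Cy$, and $x\asymp y$ if $cy\le x\le Cy$.

**Theorem 1.** *Let $\eta\in(0,1/2]$. For all $m\ge1$ and $b\ge b_0$,*

$$L_2^{\rm cond}\approx\frac{b^{-1/4}}{\sqrt m}+\frac1m,\qquad L_2\approx\frac{b^{-3/8}}{\sqrt m}+\frac1m,\qquad L_3\asymp\frac{b^{-1/2}}{\sqrt m}+\frac1m.$$

*The three upper bounds, and the lower bounds for $L_2^{\rm cond}$ and $L_3$, also hold for $\eta=0$.*

We first give one tool for upper bounds (Section 2.1) and two for lower bounds (Section 2.2). These settle $L_3$. Sections 3 and 4 complete the proof.

### 2.1 An observable variance bound implies a short interval

Let $v_i=\mathbb E(X(U_i,V_i)-\mu_i)^2$.

**Lemma 1.** *Let $H_i\in[0,1]$ be a statistic of subexperiment $i$, and let $K\ge1$. Suppose that $v_i\le K(\rho+\mathbb EH_i)$ for every $P_i$, and that $\mathbb EH_i\le\rho$ for every quiet $P_i$. Then there is an honest interval of length at most $C\sqrt K(\sqrt{\rho/m}+1/m)$. It is conditionally honest if the first inequality holds conditionally on every value of $U_i$.*

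*Proof.* Take

$$I=[0,1]\cap\Big[\mathrm{RSP}\pm\frac{\hat\sigma}{\sum_iA(U_i)}\Big],\qquad \hat\sigma^2=\frac{2K}\delta\Big(m\rho+2\sum_iH_i+\frac8\delta\Big),$$

with $I=[0,1]$ if there are no rejections. The variance of $\sum_iH_i$ is at most its mean. Chebyshev's inequality therefore gives $\sum_i\mathbb EH_i\le2\sum_iH_i+8/\delta$ with probability at least $1-\delta/2$. It also gives $|\sum_i(X(U_i,V_i)-\mu_i)|^2\le2\sum_iv_i/\delta$ with that probability. This proves coverage, and the same argument applies conditionally.

For a quiet law, Cauchy–Schwarz gives $\mathbb EA(U_i)\ge\mathbb P(W\ge\tau)-\sqrt{D/b}$. Hence $\sum_iA(U_i)\ge cm$ except with probability $C/m$. Thus $\mathbb E|I|\le C(1+\mathbb E\hat\sigma)/m$, and Jensen's inequality finishes the proof. □

With three replicates, take $H_i=\frac12(X(U_i,V_i)-X(U_i,V_i'))^2$, so that $\mathbb EH_i=v_i$. Under $P_{\boldsymbol\theta}$, the difference is an average of $b$ independent, centered, bounded terms, so $\mathbb EH_i^2\le C/b^2$. By Cauchy–Schwarz, $\mathbb EH_i\le C(1+D)^{3/2}/b$ under every quiet law. Lemma 1 gives the upper bound for $L_3$.

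### 2.2 Hidden variation implies a long interval

**Lemma 2.** $L_3\ge c\,((mb)^{-1/2}+m^{-1})$.

*Proof.* Choose a constant $t$ with $\mathbb P(t+W>\tau)\ge0.99$, and give every subexperiment the law $P=P_{(t,\dots,t)}$. Let $w$ be the proportion of rejected training scores that are positive. By Markov's inequality, $w\ge3/4$ with probability at least $0.96$.

If each validation score is positive with probability $F$, then $\mathrm{RSR}=wF+(1-w)(1-F)$. Consider two alternatives to $P$. The first replaces $t$ by $t+c/\sqrt{mb}$. The second is $(1-c/m)P+(c/m)P_{(-t,\dots,-t)}$. They change $F$ by amounts of order $(mb)^{-1/2}$ and $m^{-1}$, respectively.

For small $c$, each alternative changes the law of all three replicates by at most $0.1$ in total variation. Under $P$, with probability at least $0.96-2\delta-0.1>1/3$, we then have $w\ge3/4$ and an honest interval contains both the original and the alternative RSR. These differ by at least half the change in $F$. □

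Our other lower bounds use a randomly chosen subexperiment.

**Definition 4.** Let $P$ be a random law on $\mathbb R^b$, and let $U,V$ be random vectors with $V\sim P$ given $(P,U)$. The triple $(P,U,V)$ *hides a gap* $\Delta$ if:

1. The law of $(U,V)$ is a mixture of laws $P'\otimes P'$ with $P'$ quiet.
2. We can write $\int X(U,v)P(dv)=\mu_0+BG$, where $B\sim\mathrm{Bernoulli}(1/2)$ is independent of $(U,V,\mu_0,G)$ and $\mathbb P(|G|\ge\Delta)\ge1/10$.

**Lemma 3.** *If some triple hides a gap $\Delta\in(0,1]$, then $L_2^{\rm cond}\ge c(\Delta/\sqrt m+1/m)$. If also $U\sim P$ given $P$, the same bound holds for $L_2$.*

*Proof.* Generate the subexperiments as $m$ independent copies of the triple. In either case, averaging the coverage guarantee gives $\mathbb P(\mathrm{RSR}\in I)\ge3/4$. By the first condition, $\mathbb E|I|$ is at most the length of the procedure.

Condition on all the $(U_i,V_i,\mu_{0i},G_i)$, and let $n$ count the indices with $|G_i|\ge\Delta$. The Littlewood–Offord inequality of Erdős [1945] states that $\sum_iB_iG_i$ falls in any half-open interval of length $\Delta$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.

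If $n\ge1$, then $0<\sum_iA(U_i)\le m$, so coverage confines this sum to a fixed interval of length at most $m|I|$. Therefore

$$\frac34\le\mathbb P(n<m/20)+\frac{1+m\,\mathbb E|I|/\Delta}{\sqrt{m/20}}.$$

This gives $\mathbb E|I|\ge c\Delta/\sqrt m$ once $m$ exceeds an absolute constant. Lemma 2 covers smaller $m$ and supplies the term $1/m$. □

## 3 Batch effects that two replicates cannot detect

The following heuristic explains the exponent. Consider a batch effect of amplitude $\zeta$ whose influence on a gene oscillates like $\cos\omega\theta$ in that gene's effect size $\theta$. It changes the histogram of one replicate by about $\zeta e^{-\omega^2/2}$, and the histogram of differences between replicates by about $\zeta^2$. Both changes must stay below the sampling error $b^{-1/2}$. The agreement proportion changes by about $\zeta e^{-\omega^2/4}$. Under the two constraints, this is largest when $\zeta=e^{-\omega^2/2}=b^{-1/4}$, where it equals $b^{-3/8}$.

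Staying below the sampling error is not enough for a proof, because small discrepancies become detectable when $m$ is large. The construction below cancels them exactly.

Let $\Pi$ be the law $\mathcal N(0,\ell^2)$ conditioned on $[-\ell^2,\ell^2]$. Let

$$\psi(\theta)=\iint k(z,z')p_\theta(z)p_\theta(z')\,dz\,dz'.$$

The next lemma is proved in Appendix A.

**Lemma 4.** *Let $\beta\in\{1/4,1/2\}$. There is a function $h$ with $|h|\le1$ and $\int h\,d\Pi=0$ such that, for all $z$,*

$$\Big|\int h(\theta)p_\theta(z)\,\Pi(d\theta)\Big|\le\frac{\ell^5b^{-\beta}}{1+z^2},\qquad\Big|\int h\psi\,d\Pi\Big|\ge\ell^{-3}b^{-\beta/2}.$$

### 3.1 Identically distributed replicates

**Theorem 2.** *Let $\eta>0$. There is a random law $P$, always a mixture of at most two product laws, such that $P$ and two independent draws from it hide the gap $\ell^{-14}b^{-3/8}$.*

*Proof.* **One gene.** Take $h$ from Lemma 4 with $\beta=1/4$. Put $\zeta=\ell^{-10}b^{-1/4}$ and $w=1+\zeta h$, so that $w\Pi$ is a probability measure. Define

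$$\nu=\int w(\theta)p_\theta\,d\Pi,\qquad d_\theta=p_\theta-\nu,\qquad q_\theta=\nu+w(\theta)d_\theta,\qquad r=\zeta\int h(\theta)p_\theta\,d\Pi.$$

The batch effect will replace $p_\theta$ by $q_\theta$. We have $\int wd_\theta\,d\Pi=0$ and $\int d_\theta\,d\Pi=-r$. It follows that

$$\int q_\theta\otimes p_\theta\,d\Pi=\nu\otimes\nu-\nu\otimes r+\int w\,d_\theta\otimes d_\theta\,d\Pi=\int p_\theta\otimes(p_\theta-r)\,w\,d\Pi.\tag{2}$$

Next let $\kappa=\int w^2d\Pi=1+\zeta^2\int h^2d\Pi$, and define

$$\bar d=\frac1\kappa\int w^2d_\theta\,d\Pi=\frac1\kappa\Big(r+\zeta^2\int h^2d_\theta\,d\Pi\Big),\qquad \tilde p_{\theta,\sigma}=\nu+\sqrt\kappa\,(d_\theta-\bar d+\sigma\bar d).$$

Draw $\theta\sim w^2\Pi/\kappa$ and an independent fair sign $\sigma$. The expression $d_\theta-\bar d+\sigma\bar d$ then has mean zero and the same second tensor moment as $d_\theta$. Thus

$$\mathbb E\,\tilde p_{\theta,\sigma}\otimes\tilde p_{\theta,\sigma}=\nu\otimes\nu+\int w^2d_\theta\otimes d_\theta\,d\Pi=\int q_\theta\otimes q_\theta\,d\Pi.\tag{3}$$

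**Positivity.** Since $\eta>0$, we have $p_0(z)\asymp(1+z^2)^{-1}$. For $|\theta|,|\theta'|\le\ell^2$, it follows that $p_\theta(z)\ge c\ell^{-4}(1+z^2)^{-1}$ and $p_{\theta'}\le C\ell^4p_\theta$. In particular, $|d_{\theta'}|\le C\ell^4p_\theta$. Together with Lemma 4, these bounds give

$$|q_\theta-p_\theta|\le C\zeta\ell^4p_\theta,\qquad |r|+|\tilde p_{\theta,\sigma}-p_\theta|\le\frac{C}{\ell\sqrt b}\,p_\theta.\tag{4}$$

The functions $q_\theta$, $p_\theta-r$ and $\tilde p_{\theta,\sigma}$ integrate to one, and by (4) they are positive.

**All genes.** Define five random product laws, drawing the parameters independently across genes:

$$\begin{aligned}
Q_0&=\textstyle\bigotimes_gp_{\theta_g},&Q_1&=\textstyle\bigotimes_gq_{\theta_g},&&\theta_g\sim\Pi;\\
R_0&=\textstyle\bigotimes_g(p_{\theta_g}-r),&R_1&=\textstyle\bigotimes_gp_{\theta_g},&&\theta_g\sim w\Pi;\\
S&=\textstyle\bigotimes_g\tilde p_{\theta_g,\sigma_g},&&&&\theta_g\sim w^2\Pi/\kappa.
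\end{aligned}$$

Laws in the same row share their parameters. Let $Q=(Q_0+Q_1)/2$ and $R=(R_0+R_1)/2$.

By (4), the $\chi^2$ divergences of $R_0$ and $S$ from the corresponding $P_{\boldsymbol\theta}$ are at most $(1+C/(\ell^2b))^b-1\le D$. Since the divergence is convex, $Q_0$, $R$ and $S$ are all quiet.

For a random law $P'$, write $[P']=\mathbb E\,P'\otimes P'$. Taking $b$-fold products of (2) and (3) gives $\mathbb E\,Q_1\otimes Q_0=\mathbb E\,R_1\otimes R_0$ and $[Q_1]=[S]$. Expanding $[Q]$ and $[R]$ now yields the exact identity

$$4[Q]+[Q_0]+[R_0]+[R_1]=4[R]+2[Q_0]+[S].\tag{5}$$

Let $P$ be $Q$, $Q_0$, $R_0$ or $R_1$ with probabilities $4/7,1/7,1/7,1/7$. Draw $U,V$ independently from $P$. The right side of (5) involves only quiet laws, so the first condition of Definition 4 holds.

**The gap.** When $P=Q$, generate each replicate by first choosing one of the states $Q_0,Q_1$. Let $\mathcal E$ be the event that either $P=Q_0$, or $P=Q$ and both replicates chose state $Q_0$. These two cases each have probability $1/7$, and they give $(\boldsymbol\theta,U,V)$ the same law.

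On $\mathcal E$, let $B$ indicate the second case, and put

$$\mu_0=\int X(U,v)\,Q_0(dv),\qquad G=\frac12\int X(U,v)\,(Q_1-Q_0)(dv).$$

Off $\mathcal E$, let $B$ be a fresh fair coin, and put $G=0$ and $\mu_0=\int X(U,v)P(dv)$. Then $B$ has the required independence.

Given $\mathcal E$, the variable $G$ is an average of $b$ independent terms bounded by one. Since $q_\theta-p_\theta=\zeta h(\theta)(p_\theta-\nu)$, its mean is

$$\frac\zeta2\int h\psi\,d\Pi-\frac12\iint k(z,z')\,r(z)\nu(z')\,dz\,dz'.$$

The first term has magnitude at least $\frac12\ell^{-13}b^{-3/8}$. The second has magnitude at most $b^{-1/2}$, by (4). Chebyshev's inequality gives $\mathbb P(|G|\ge\ell^{-14}b^{-3/8}\mid\mathcal E)\ge1/2$. Since $\mathbb P(\mathcal E)=2/7$, the second condition holds. □

Lemma 3 now gives the lower bound for $L_2$. The bound applies even if coverage is required only when genes are independent given a binary batch state.

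### 3.2 Conditioning on the training replicate

**Theorem 3.** *For every $\eta\in[0,1/2]$, some triple hides the gap $\Delta=\frac14\ell^{-9}b^{-1/4}$.*

*Proof.* Take $h$ from Lemma 4 with $\beta=1/2$. Let $\Pi_\pm$ be the equal mixture of $(1\pm\ell^{-6}h)\Pi$ and the standard Cauchy law. Choose a fair sign $\sigma$, draw the $\theta_g$ independently from $\Pi_\sigma$, and draw $U,V$ independently from $P_{\boldsymbol\theta}$.

The two possible densities of $U_g$ are at least $c/(1+z^2)$, and they differ by at most $\ell^{-1}b^{-1/2}/(1+z^2)$. Their $\chi^2$ divergence is therefore $O(\ell^{-2}/b)$. Hence no function of $U$ recovers $\sigma$ with probability above $1/2+o(1)$.

Let $x_\pm=\int\psi\,d\Pi_\pm$. Then $|x_+-x_-|\ge4\Delta$, and $|X(U,V)-x_\sigma|<\Delta$ with probability $1-o(1)$. Put $\mu_0=\mathbb E[X(U,V)\mid U]$ and $G=X(U,V)-\mu_0$. If also $|G|<\Delta$, then the nearer of $x_\pm$ to $\mu_0$ identifies $\sigma$. Thus $\mathbb P(|G|\ge\Delta)\ge1/2-o(1)$.

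Finally, draw an independent fair coin $B$. Let $P$ be the conditional law of $V$ given $U$ if $B=0$, and the point mass at $V$ if $B=1$. Then $V\sim P$ given $(P,U)$, and $\int X(U,v)P(dv)=\mu_0+BG$. □

Lemma 3 gives the lower bound for $L_2^{\rm cond}$.

### 3.3 Unknown noise levels

Some knowledge of the noise is needed for two replicates to gain anything from $b$.

**Theorem 4.** *Replace the quiet laws by the laws $\mathcal N(\boldsymbol\theta,s^2I_b)$ with $\boldsymbol\theta\in\mathbb R^b$ and $s^2\in\{1/2,1\}$. Then $L_2\ge c/\sqrt m$.*

*Proof.* Let $Q_j=\mathcal N(\boldsymbol\theta^j,I_b/2)$ for $j=0,1$, with independent $\boldsymbol\theta^j\sim\mathcal N(0,I_b/2)$. For $Q=(Q_0+Q_1)/2$, we have $2[Q]=[Q_0]+[\mathcal N(0,I_b)]$.

Let $P=Q$ with probability $4/5$ and $P=Q_0$ otherwise. Define $\mathcal E,B,\mu_0,G$ as in Theorem 2, so that $\mathbb P(\mathcal E)=2/5$. Given $\mathcal E$, the variable $G$ concentrates at $(k_0-k_{1/2})/2$, where $k_\rho$ is the mean of $k$ for standard normal scores with correlation $\rho$. This is a nonzero constant. The proofs of Lemmas 2 and 3, with $\eta=0$, apply to the new class. □

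## 4 Ruling out larger batch effects

We now construct a screen that quiet subexperiments almost always pass (Section 4.1). We then show that every law that usually passes it has low variance, whether or not that law is quiet (Section 4.2).

### 4.1 The screen

**Lemma 5.** *There is a complex measure $\Lambda$ on $\mathbb R^2$, of total variation at most $\ell^3$, such that*

$$\tilde k(z,z')=a(z)+\int e^{i(sz+tz')}\,d\Lambda(s,t)$$

*is real, $|k-\tilde k|\le1$, and $|\iint(k-\tilde k)\,p_\theta\otimes p_\theta|\le C/b$ for every $\theta\in\mathbb R$.*

*Proof.* Let $J$ be the indicator of $([\tau,b]\times[-b,0])\cup([-b,-\tau]\times[0,b])$. Define $a-\tilde k$ to be the convolution of $J$ with $\mathcal N(0,b^{-2}I_2)$. Both $a-k$ and $a-\tilde k$ take values in $[0,1]$.

Up to null sets, $J=a-k$ wherever $|z-z'|\le b$. The complementary event has probability $O(1/b)$ under $p_\theta\otimes p_\theta$. Smoothing changes the expectation by $O(1/b)$, because the Gaussian component of the noise makes its law Lipschitz in total variation under shifts.

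Fourier inversion supplies $\Lambda$, with total variation at most

$$C\Big(\int\min(b,2/|s|)\,e^{-s^2/(2b^2)}ds\Big)^2\le C\ell^2.\qquad\square$$

Under $p_\theta\otimes p_\theta$, the mean of $e^{i(sz+tz')}$ is $\varphi(s)\varphi(t)e^{i\omega\theta}$, where $\omega=s+t$. Frequency can therefore be moved between the replicates at a known cost. We do this in two ways.

First, we move all of it to the training replicate. Let $\hat X(u)$ be the nearest point of $[0,1]$ to

$$A(u)+\frac1b\sum_g\operatorname{Re}\int_{|\omega|\le\sqrt\ell}\frac{\varphi(s)\varphi(t)}{\varphi(\omega)}\,e^{i\omega u_g}\,d\Lambda.\tag{6}$$

Second, we move only part of it. Let $\omega_0=\sqrt{\ell/2}$, and define

$$s^*=\begin{cases}\omega,&|\omega|\le\omega_0,\\ \operatorname{sign}(\omega)\max(\omega_0,|\omega|/2),&|\omega|>\omega_0,\end{cases}\qquad t^*=\omega-s^*,\qquad\gamma=\frac{\varphi(s)\varphi(t)}{\varphi(s^*)\varphi(t^*)}.$$

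In all cases $|s^*-t^*|\le\omega_0$. By (1), $\gamma\le4e^{(s^*-t^*)^2/4}\le4b^{1/8}$.

Write $d\Lambda=\ell^3\chi\,d\lambda$, where $\lambda$ is a probability measure and $|\chi|\le1$. Consider the real Hilbert space of complex functions of $(g,s,t)$ with inner product $\langle x,y\rangle=b^{-1}\sum_g\operatorname{Re}\int x\bar y\,d\lambda$. The following features have norm at most one:

$$\begin{aligned}
x_0(u)&=\chi e^{isu_g},&y_0(v)&=e^{-itv_g},\\
x_1(u)&=\mathbf 1\{|\omega|>\omega_0\}\,\frac{\chi\gamma}{4b^{1/8}}\,e^{is^*u_g},&y_1(v)&=e^{-it^*v_g}.
\end{aligned}$$

Put $\Gamma=4\ell^3b^{1/8}$ and $A_1(u)=A(u)+b^{-1}\sum_g\operatorname{Re}\int_{|\omega|\le\omega_0}\gamma e^{i\omega u_g}d\Lambda$. Define residuals $e_0,e_1$ by

$$X(u,v)=A(u)+\ell^3\langle x_0(u),y_0(v)\rangle+e_0(u,v),\tag{7}$$

$$X(u,v)=A_1(u)+\Gamma\langle x_1(u),y_1(v)\rangle+e_1(u,v).\tag{8}$$

For each of the four features $x$, the product $\langle x(u),x(v)\rangle$ depends only on $u-v$. Its mean $c_x$ under $P_{\boldsymbol\theta}\otimes P_{\boldsymbol\theta}$ is therefore known and does not depend on $\boldsymbol\theta$. By (1),

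$$c_{x_1}\le e^{-\omega_0^2}=b^{-1/2}.\tag{9}$$

**Definition 5.** Let $\epsilon=\ell b^{-1/2}$ and $\epsilon_1=3\ell^4b^{-1/4}$. A pair $(u,v)$ *passes the screen* if the following seven inequalities hold, both as written and with $u,v$ exchanged:

$$|X(u,v)-\hat X(u)|\le\epsilon_1,\qquad|e_0(u,v)|\le\epsilon,\qquad|e_1(u,v)|\le2\Gamma\epsilon,$$

$$|\langle x(u),x(v)\rangle-c_x|\le\epsilon\quad\text{for }x\in\{x_0,y_0,x_1,y_1\}.$$

**Lemma 6.** *Two independent draws from a quiet law fail the screen with probability at most $b^{-3/4}$.*

*Proof.* First take the law $P_{\boldsymbol\theta}$. Replace $\hat X$ by (6), which can only increase the error. Each checked quantity is then an average of $b$ independent terms.

For the first check, the terms are bounded by $1+2\ell^3b^{1/4}\le\epsilon_1/\epsilon$. Their means have magnitude at most $\ell^3b^{-1/4}+C/b\le\epsilon_1/2$, since $\varphi(s)\varphi(t)\le e^{-\omega^2/4}\le b^{-1/4}$ at the omitted frequencies.

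For $e_0$ and $e_1$, the terms are bounded by $1$ and $2\Gamma$, respectively. In both cases their means equal those of $k-\tilde k$, which are $O(1/b)$. For the inner products, the terms are bounded by $1$ and have mean $c_x$.

By Hoeffding's [1963] inequality, each check fails with probability at most $2e^{-b\epsilon^2/8}=2e^{-\ell^2/8}$. For a quiet law, a union bound and Cauchy–Schwarz bound the failure probability by $(1+D)(28e^{-\ell^2/8})^{1/2}\le b^{-3/4}$. □

### 4.2 Passing the screen implies low variance

**Theorem 5.** *Let $U,V$ be independent draws from any law $P$ on $\mathbb R^b$, and let $f$ be the probability that they fail the screen. Then*

$$\mathbb E\operatorname{Var}(X(U,V)\mid U)\le1000\,\ell^8\,(b^{-3/4}+f).$$

*Proof.* The left side is at most $\mathbb E(X(U,V)-\hat X(U))^2\le\epsilon_1^2+f$. Since $\epsilon_1^2=9\ell^7\epsilon$, this settles the case $f>\epsilon/2$. Assume from now on that $f\le\epsilon/2$.

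For a function $Y$ of $(U,V)$, let $Y^\circ=Y-\mathbb E[Y\mid U]-\mathbb E[Y\mid V]+\mathbb EY$. This map is an orthogonal projection in $L^2$, and it annihilates functions of $U$ alone. With $F(v)=\mathbb EX(U,v)$, orthogonality gives

$$\mathbb E\operatorname{Var}(X\mid U)=\mathbb E(X^\circ)^2+\operatorname{Var}F(V).\tag{10}$$

**The interaction.** Let $\Sigma_x$ be the covariance operator of a feature $x(U)$. Its Hilbert–Schmidt norm satisfies

$$\|\Sigma_x\|_{\rm HS}^2=\mathbb E\big(\langle x(U),x(V)\rangle^\circ\big)^2\le\mathbb E\big(\langle x(U),x(V)\rangle-c_x\big)^2\le\epsilon^2+4f.$$

Hence $\mathbb E(\langle x_0(U),y_0(V)\rangle^\circ)^2=\operatorname{tr}(\Sigma_{x_0}\Sigma_{y_0})\le\epsilon^2+4f$. By (7),

$$\mathbb E(X^\circ)^2\le2\ell^6(\epsilon^2+4f)+2(\epsilon^2+f)\le4\ell^8/b+10\ell^6f.\tag{11}$$

**Typical validation replicates.** Let $f(v)$ be the probability that $(U,v)$ fails, and let $\mathcal T=\{v:f(v)\le\epsilon\}$. Markov's inequality gives $P(\mathcal T^c)\le f/\epsilon\le1/2$.

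Let $\mathbb E'$ denote expectation with both $U$ and $V$ conditioned to lie in $\mathcal T$. Under this law, the probability of failure given either replicate is at most $2\epsilon$. For a unit vector $e$, put $\xi(v)=\langle e,y_1(v)-\mathbb E'y_1(V)\rangle$ and $\sigma^2=\mathbb E'\xi(V)^2$. Then

$$\begin{aligned}
\sigma^4&\le\|\mathbb E'\,\xi(V)y_1(V)\|^2=\mathbb E'\big[\xi(U)\xi(V)\,(\langle y_1(U),y_1(V)\rangle-c_{y_1})\big]\\
&\le\epsilon\sigma^2+\mathbb E'\big[(\xi(U)^2+\xi(V)^2)\mathbf 1\{\text{fail}\}\big]\le5\epsilon\sigma^2.
\end{aligned}$$

Thus, given $V\in\mathcal T$, the feature $y_1(V)$ has variance at most $5\epsilon$ in every direction.

Let $\bar x=\mathbb Ex_1(U)$. By (9) and the screen,

$$\|\bar x\|^2=\mathbb E\langle x_1(U),x_1(V)\rangle\le2\epsilon+f\le3\epsilon.$$

Averaging (8) over $U$ shows that, for $v\in\mathcal T$,

$$|F(v)-\mathbb EA_1(U)-\Gamma\langle\bar x,y_1(v)\rangle|\le2\Gamma\epsilon+2\Gamma f(v)\le4\Gamma\epsilon.$$

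Consequently,

$$\operatorname{Var}(F(V)\mid V\in\mathcal T)\le2\Gamma^2(3\epsilon)(5\epsilon)+32\Gamma^2\epsilon^2=992\,\ell^8b^{-3/4}.\tag{12}$$

**Atypical validation replicates.** The first check gives $|F(v)-\mathbb E\hat X(U)|\le\epsilon_1+f(v)$ for every $v$. For $v\notin\mathcal T$, it follows that $|F(v)-\mathbb E'F(V)|\le2\epsilon_1+2f(v)$. Therefore

$$\mathbb E\big[(F(V)-\mathbb E'F(V))^2\mathbf 1\{V\notin\mathcal T\}\big]\le8\epsilon_1^2f/\epsilon+8f=(72\ell^7+8)f.\tag{13}$$

The sum of (12) and (13) bounds $\operatorname{Var}F(V)$. Substituting this and (11) into (10) proves the theorem. □

*Completion of the proof of Theorem 1.* Only the two-replicate upper bounds remain.

For $L_2$, let $H_i$ indicate that subexperiment $i$ fails the screen. By Theorem 5 and Lemma 6, Lemma 1 applies with $K=1000\ell^8$ and $\rho=b^{-3/4}$.

For $L_2^{\rm cond}$, let $H_i=(X(U_i,V_i)-\hat X(U_i))^2$. Its conditional mean bounds the conditional variance for every value of $U_i$. Under a quiet law, $\mathbb EH_i\le\epsilon_1^2+b^{-3/4}\le10\ell^8b^{-1/2}$. Apply Lemma 1 with this value of $\rho$ and $K=1$. □

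## 5 Discussion

Loper et al. [2022] suggested that nearly independent genes make the RSR easier to estimate. Theorem 1 confirms this for a known noise law and identifies the limit of the improvement. Up to logarithms, using the fact that both replicates have the same law helps once $m$ exceeds $b^{1/2}$. A third replicate helps further once $m$ exceeds $b^{3/4}$. If the noise level can vary between subexperiments in an unknown way, Theorem 4 shows that the original rate $m^{-1/2}$ cannot be improved with two replicates.

These results concern rates. We have not optimized constants or logarithmic factors, and the intervals of Section 4 are not practical at present gene counts. We also assume independent subexperiments and a threshold fixed in advance.

The lower bound with exponent $3/8$ uses outliers to keep the perturbed densities positive. It uses $D>0$ to absorb the small corrections in (5). Both $\eta$ and $D$ may be arbitrarily small constants. If either is zero, our arguments place $L_2$ between the rates with exponents $1/2$ and $3/8$, and we have not determined its order.

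## References

T. Tony Cai and Mark G. Low. An adaptation theory for nonparametric confidence intervals. *The Annals of Statistics*, 32(5):1805–1840, 2004.

Raymond J. Carroll and Peter Hall. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83:1184–1186, 1988.

Song Xi Chen and Ying-Li Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics*, 38(2):808–835, 2010.

Bradley Efron. Are a set of microarrays independent of each other? *The Annals of Applied Statistics*, 3(3):922–942, 2009.

Paul Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

Jianqing Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19(3):1257–1272, 1991.

Stefan Faridani. Testing for underpowered literatures. arXiv:2406.13122, 2024.

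Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Denis Kojevnikov and Kyungchul Song. Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971, version of 2023.

Jackson Loper, Robert Barton, Meena Subramaniam, Maxime Dhainaut, and Jeffrey Regier. Quantifying the reproducibility of cell-perturbation experiments. Preprint, 2022.

Jackson Loper and Jeffrey Regier. Model-free error assessment for breadth-first studies, with applications to cell-perturbation experiments. arXiv:2208.01745, version of 2024.

Mark G. Low. On nonparametric confidence intervals. *The Annals of Statistics*, 25(6):2547–2554, 1997.

Robert A. Vandermeulen and Clayton D. Scott. An operator theoretic approach to nonparametric mixture models. *The Annals of Statistics*, 47(5):2704–2733, 2019.

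Patrick Vu and Stefan Faridani. How replicable are statistically significant findings? arXiv:2608.23257, 2026.

Luther Yap. Variance estimation with dependence and heterogeneous means. arXiv:2603.11497, 2026.

## A The oscillating prior

We prove Lemma 4. Let $\omega_*=\sqrt{2\beta\ell}$. We will choose $\omega\in[\omega_*,\omega_*+M/\omega_*]$ for a constant $M$, so that $e^{-\omega^2/2}\asymp b^{-\beta}$. Set

$$h(\theta)=\frac12\Big(\cos\omega\theta-\int\cos\omega\theta'\,\Pi(d\theta')\Big).$$

Let $n_\ell$ be the density of $\mathcal N(0,\ell^2)$. The signed measures $2h\Pi$ and $\cos(\omega\theta)n_\ell(\theta)\,d\theta$ differ by $O(e^{-\ell^2/2})$ in total variation. This is smaller than every power of $1/b$.

### The effect on one replicate

By Fourier inversion, the convolution of $\cos(\omega\theta)n_\ell(\theta)$ with the standard normal density is bounded in magnitude by

$$\frac1{2\pi}\int e^{-\ell^2(s-\omega)^2/2-s^2/2}\,ds\le\exp\Big(-\frac{\omega^2\ell^2}{2(1+\ell^2)}\Big)\le Cb^{-\beta}.$$

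The same bound therefore holds for the convolution of $h\Pi$ with that density. For $|z|\ge2\ell^2$, the latter convolution is also bounded by $e^{-z^2/8}$. It is thus bounded everywhere by $C\ell^4b^{-\beta}/(1+z^2)$.

Convolving with the law of $O$ at most doubles this bound, because the Cauchy density of scale two is at most twice that of scale one. This proves the first inequality.

### The effect on agreement

Let $W'=Z'+O'$ be an independent copy of $W$, and put $T=\max(\tau-W,-W')$. By symmetry, $\psi(\theta)=\mathbb P(T\le\theta)+\mathbb P(T\le-\theta)$.

Let $\Omega\sim\mathcal N(\omega,\ell^{-2})$ be independent of $T$. Since $\cos(\omega\theta)n_\ell(\theta)=n_\ell(0)\,\mathbb E\cos\Omega\theta$, we obtain

$$\int\cos(\omega\theta)n_\ell(\theta)\psi(\theta)\,d\theta=2\,\mathbb E\int_T^\infty\cos(\omega\theta)n_\ell(\theta)\,d\theta=e^{-\omega^2\ell^2/2}-2n_\ell(0)\,\mathbb E\frac{\sin\Omega T}{\Omega}.\tag{14}$$

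The last expectation converges absolutely, because $|\sin(sT)/s|\le|T|^{1/2}|s|^{-1/2}$ and $\mathbb E|T|^{1/2}<\infty$. The same bound shows that the event $|\Omega-\omega|>1$ contributes $O(e^{-\ell^2/4})$.

Write $-Z=N+N'$ and $-Z'=N-N'$, with $N,N'$ independent $\mathcal N(0,1/2)$ variables. Then $T=N+T_1$, where

$$T_1=\max(\tau+N'-O,\,-N'-O')$$

is independent of $N$. We compute the characteristic function of $T_1$ for $s\ge1$ in two cases.

If neither score is an outlier, then $T_1=\tau/2+|N'+\tau/2|$. Two integrations by parts give the characteristic function $e^{is\tau/2}(ij_0/s+O(s^{-2}))$, where $j_0>0$ is the density of $|N'+\tau/2|$ at zero.

Otherwise, the two arguments of the maximum have a joint density with integrable second derivatives. The derivative of $e^{is\max(x,y)}$ in the direction $(1,1)$ is $is\,e^{is\max(x,y)}$. Two integrations by parts in this direction show that the characteristic function is $O(s^{-2})$.

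With $j=(1-\eta)^2j_0$, we conclude that

$$\frac{\mathbb E\sin sT}{s}=\frac{e^{-s^2/4}}{s^2}\big(j\cos(s\tau/2)+O(1/s)\big).$$

For $s=\omega+x$ with $|x|\le1$, this equals

$$\frac{e^{-\omega^2/4}}{\omega^2}\Big(j\cos(\omega\tau/2)+O\big((\omega^{-1}+\omega|x|)e^{\omega|x|}\big)\Big).$$

The standard deviation of $\Omega$ is $1/\ell\asymp\omega^{-2}$. Averaging over $\Omega$ therefore gives

$$\Big|\mathbb E\frac{\sin\Omega T}\Omega\Big|\ge\frac{e^{-\omega^2/4}}{\omega^2}\Big(j\,|\cos(\omega\tau/2)|-\frac C\omega\Big).\tag{15}$$

This estimate is uniform over $\omega\in[\omega_*,\omega_*+1]$, so $C$ does not depend on $M$.

If $\tau=0$, the cosine equals one. If $\tau>0$, then for large $b$ the interval $[\omega_*,\omega_*+M/\omega_*]$ contains a point with $|\cos(\omega\tau/2)|\ge\tau M/(2\pi\omega_*)$. For a sufficiently large constant $M$, we can thus make the bracket in (15) at least $1/\omega$.

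Since $n_\ell(0)\asymp1/\ell$, equation (14) yields

$$\Big|\int h\psi\,d\Pi\Big|\ge c\,\ell^{-5/2}b^{-\beta/2}\ge\ell^{-3}b^{-\beta/2}.\qquad\square$$
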